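\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\Fil}{\operatorname{Fil}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\textbf{Optimal variable selection in high-dimensional logistic regression under contamination.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust penalized estimators for sparse logistic regression are meant for contaminated data, yet their oracle properties are usually proved for clean data. We determine when the relevant variables can be identified if a fraction $\varepsilon$ of the observations is arbitrary, in the response and in the covariates. There are $k\ge n$ Gaussian covariates with an unknown, well-conditioned covariance matrix, and $s$ of the coefficients are non-zero. With $B=\max\{1,\|\beta\|_2\}$, a polynomial-time algorithm recovers the support and signs of $\beta$ as soon as
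\[
\min_{j:\,\beta_j\ne0}\frac{|\beta_j|}{B}\ \gtrsim\ \varepsilon+\sqrt{\frac{\log k}{nB}}+\frac{\sqrt s\,\log k}{n}.
\]
For $2\le s\le\sqrt k$, no procedure succeeds below a constant multiple of this level. The result covers every signal strength, from weak effects to perfect separation, and sample sizes down to the order $s\log k$. Hence robust variable selection in this model has no gap between the statistical and the computational threshold, in contrast with robust sparse estimation. We also show that the adaptive LASSO with the density power divergence loss can fail for coefficients of order $\sqrt\varepsilon$, whatever its penalty weights.
\end{abstract}

\section{Introduction}\label{sec1}

In many binary classification problems, such as tumour diagnosis from gene expression, the list of relevant covariates matters as much as the classifier. Let $Y\in\{0,1\}$ and $X\in\mathbb R^k$ have a joint distribution $P$ that follows the logistic model
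\begin{equation}\label{model}
\Pr(Y=1\mid X)=p(\beta_0+X^T\beta),\qquad p(u)=\frac{e^u}{1+e^u}.
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and put
\[
S=\Supp(\beta),\qquad s=|S|,\qquad B=\max\{1,\|\beta\|\}.
\]
The aim is to find $S$ from $n\le k$ observations. The usual tools are the LASSO and its adaptive version \citep{zou}, both built on the likelihood. Mislabelled responses and leverage points can mislead them.

\citet{bgjp} therefore replaced the likelihood by the density power divergence (DPD) of \citet{bhhj}, and combined it with general adaptive weights. They derived the influence function of the resulting AW-DPD-LASSO estimator and studied its oracle properties. The remark closing their Section 4 points out that this oracle theory is for clean data. It asks for a theory under contamination, for their estimator and for others. We address the selection part of that question. How large must the non-zero coefficients be for $S$ to be identifiable from contaminated data, and can a feasible algorithm reach that limit?

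The existing theory for contaminated covariates mostly concerns the $\ell_2$ error. For the sparse linear model, regression depth attains the optimal rate \citep{gao}, but no polynomial-time algorithm for it is known. With identity covariance, \citet{dkkpp} reach the optimal error $O(\varepsilon)$ in polynomial time, with a sample size quadratic in $s$. With unknown covariance, \citet{ln} obtain error $\sqrt\varepsilon$ from about $s^2\log k/\varepsilon$ observations, and error $\varepsilon^{3/4}$ from about $s^4\log k/\varepsilon^3$. There is strong evidence that such powers of $s$ are unavoidable for efficient estimators \citep{dks17,bb,ln}. At sample sizes of order $s\log k$, \citet{llc} obtain the error $\sqrt s\,\{\varepsilon\log(nk)+\sqrt{\log k/n}\}$ for linear and logistic models. To select variables by thresholding any of these estimators, one needs every non-zero coefficient to exceed the whole $\ell_2$ bound.

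Robust support recovery was studied directly by \citet{ccm}, for a linear model with independent covariates. For the sparse mean problem, \citet{ma} noted that a minimum signal of order $\sqrt\varepsilon$ removes the need for $s^2$ observations. In both settings the coordinates can be examined one at a time, which is not possible with correlated covariates.

For clean data, optimal selection in the isotropic linear model is treated by \citet{nt}. The role of the signal strength in logistic regression has been clarified by \citet{hm}, \citet{kv}, \citet{mm} and \citet{cm}. Up to logarithms, the $\ell_2$ rate for a sparse direction $\beta/\|\beta\|$ is $\sqrt{s\log k/(nB)}+s\log k/n$ when $\|\beta\|\ge1$. Large values of $B$ are of practical interest. The simulations of \citet{bgjp} have $B\approx8.7$, and their fitted classifiers nearly separate several of their cancer data sets.

In this paper we show that, for Gaussian covariates with unknown covariance, the threshold for $\min_{j\in S}|\beta_j|/B$ has the order
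\begin{equation}\label{rate}
t_n=\varepsilon+\sqrt{\frac{\log k}{nB}}+\frac{\sqrt s\,\log k}{n},
\end{equation}
and that it is attained in polynomial time. For bounded $B$, this improves on the requirement derived from \citet{llc} by a factor of at least $\sqrt s$. To our knowledge, the result for large $B$ is new even when $\varepsilon=0$. We first show that the AW-DPD-LASSO does not attain (\ref{rate}) (Section \ref{sec2}). We then give the lower bound (Section \ref{sec3}), the matching upper bound, which is our main result (Section \ref{sec4}), and the algorithm (Section \ref{sec5}). All proofs are in the Appendix.

\section{The density power divergence loss under contamination}\label{sec2}

We work under the following assumptions, in which $L\ge1$ is a known constant.
\begin{enumerate}
\item[\textbf{(A1)}] Under $P$, model (\ref{model}) holds with $|\beta_0|\le L$ and $X\sim N(0,\Sigma)$. The matrix $\Sigma$ is unknown and has its eigenvalues in $[1/L,L]$.
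\item[\textbf{(A2)}] The observations $(x_i,y_i)$ are independent draws from a distribution $G$ on $\mathbb R^k\times\{0,1\}$ whose total variation distance from $P$ is at most $\varepsilon$.
\end{enumerate}
Assumption (A1) imposes no sparsity on $\Sigma$ or $\Sigma^{-1}$, no irrepresentable condition and no bound on $\|\beta\|$. Assumption (A2) contains Huber's model $G=(1-\varepsilon)P+\varepsilon Q$ with arbitrary $Q$. It also allows the chance that an observation is altered to depend on its value, as when only cases are given leverage points.

For $\alpha>0$, the DPD loss of an observation with linear predictor $u$ is $\rho_\alpha((2y-1)u)$, where
\[
\rho_\alpha(u)=p(u)^{1+\alpha}+(1-p(u))^{1+\alpha}-\Big(1+\frac1\alpha\Big)p(u)^\alpha+\frac1\alpha .
\]
After rescaling the penalty, the AW-DPD-LASSO is a minimizer of
\begin{equation}\label{dpd}
\frac1n\sum_{i=1}^n\rho_\alpha\big((2y_i-1)(b_0+x_i^Tb)\big)+\sum_{j=1}^k\lambda_j|b_j| .
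\end{equation}
Here $\lambda_j\in[0,\infty]$ is determined by the regularization parameter, the weight function and the initial estimator. The next result holds for all of these choices at once. We denote the coordinate vectors by $e_1,\dots,e_k$.

\begin{theorem}\label{THM:dpd}
For each $\alpha>0$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $\Sigma=I$, $\beta_0=0$ and $\beta=te_1$, where $0<t\le c_\alpha\sqrt\varepsilon$ and $\varepsilon\le1/2$. Let $G=(1-\varepsilon)P+\varepsilon\Lambda$, where $\Lambda$ is the point mass at $(x,y)=(-\omega e_1,1)$ and $\omega\ge C_\alpha/\varepsilon$. Then, with probability at least $1-C_\alpha\exp(-c_\alpha n\varepsilon^2)$, there is no choice of $\lambda_1,\dots,\lambda_k$ for which a global minimizer of (\ref{dpd}) has $\sign(b)=\sign(\beta)$.
\end{theorem}

Changing the sign of the coefficient costs about $t^2$ on the clean observations and gains about $\varepsilon$ on the outliers. An influence function does not detect this effect, because it holds the outlier fixed as $\varepsilon\to0$.

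\section{Robustness: Limits for Arbitrary Procedures}\label{sec3}

We next consider all selection rules, with no restriction on their computing time. The lower bound holds in Huber's model, even if $\Sigma$, $\varepsilon$, $s$ and $B$ are known.

\begin{theorem}\label{THM:lower}
There are universal constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $2\le s\le\sqrt k$, $B\ge1$, $0\le\varepsilon<1$ and
\[
0<t\le\min\{c\,t_n,\ 1/(2\sqrt s)\}.
\]
Take $\Sigma=I$ and $\beta_0=0$. For every estimator $\wh S$ there are a distribution $Q$ and a vector $\beta$, with $\|\beta\|=B$, $|S|=s$ and $\min_{j\in S}|\beta_j|\ge tB$, such that $\Pr(\wh S\ne S)\ge1/2$ under $G=(1-\varepsilon)P+\varepsilon Q$.
\end{theorem}

The restriction $t\le1/(2\sqrt s)$ loses only a constant, since $\min_{j\in S}|\beta_j|\ge tB$ forces $t\le1/\sqrt s$. Each term of $t_n$ has its own cause. Below the first, contamination can exchange a relevant variable for an irrelevant one. Below the second, sampling noise can do the same. Below the third, too few observations lie near the decision boundary for their labels to carry the $s\log k$ bits that describe $S$.

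\section{Oracle properties under contamination}\label{sec4}

Our main result matches Theorem \ref{THM:lower}. Running time is measured in real arithmetic, with eigenvector computations and standard functions allowed.

\begin{theorem}\label{THM:main}
There is a constant $C$, depending only on $L$, with the following property. Let (A1)--(A2) hold with $k\ge n\ge2$, and let $t\in(0,1]$ satisfy
\begin{equation}\label{maincond}
\min_{j\in S}\frac{|\beta_j|}{B}\ \ge\ t\ \ge\ C\left(\varepsilon+\sqrt{\frac{\log k}{nB}}+\frac{\sqrt s\,\log k}{n}\right).
\end{equation}
Then Algorithm 2, given the data, $t$ and $L$, returns $\sign(\beta)$ with probability at least $1-k^{-2}$. Its running time is polynomial in $n$ and $k$.
\end{theorem}

The algorithm is not given $\varepsilon$, $s$, $B$ or $\Sigma$. Any estimator refitted on the selected variables equals, with probability at least $1-k^{-2}$, the same estimator computed by an oracle who knows $S$.

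The proof reduces the general case to the following theorem, which holds most of the difficulty. By Stein's identity, as observed by \citet{brillinger},
\begin{equation}\label{theta}
\theta:=\Sigma^{-1}E[XY]=E[p'(\beta_0+X^T\beta)]\,\beta .
\end{equation}
Under (A1), $B\,E[p'(\beta_0+X^T\beta)]$ lies between two positive constants that depend only on $L$. Thus $\theta$ has the signs of $\beta$, is comparable to $\beta/B$, and has bounded norm.

\begin{theorem}\label{THM:core}
There is a constant $C_*$, depending only on $L$, with the following property. Let (A1)--(A2) hold with $k\ge2$. Let $\delta>0$ satisfy $\varepsilon\le\delta\le1/C_*$ and $m:=\lceil\delta^{-2}\log k\rceil\le k$. Run Algorithm 1 on $6m$ observations with a given set $V\subset\{1,\dots,k\}$.
\begin{enumerate}
\item[(a)] If $|V|\delta^2\le1/C_*$ and $|\theta_j|\ge C_*\delta$ for all $j\in S\setminus V$, then with probability at least $1-k^{-4}$ it reports $\sign(\beta_j)$ correctly for every $j\notin V$.
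\item[(b)] If $V=\emptyset$ and $s\delta^2\le1/C_*$, then with probability at least $1-k^{-4}$ its estimate $b$ satisfies $\|b-\theta\|\le C_*\sqrt{\delta+s\delta^2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $B$ is bounded. Since $t\le1/\sqrt s$, the second term in (\ref{maincond}) already forces $n\gtrsim s\log k$, and the third term is then redundant. The threshold is $\varepsilon+\sqrt{\log k/n}$. When the first term dominates, Theorem \ref{THM:main} needs coefficients of order $\varepsilon$, whereas the estimator in Theorem \ref{THM:dpd} can fail up to the order $\sqrt\varepsilon$.
\end{remark}

\begin{remark}
The noiseless model $Y=I(X^Tu>0)$, with $\|u\|=1$, is the limit in total variation of (\ref{model}) with $\beta=Bu$ as $B\to\infty$. Theorem \ref{THM:main} therefore covers one-bit measurements, with the requirement $\min_{j\in S}|u_j|\gtrsim\varepsilon+\sqrt s\,\log k/n$.
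\end{remark}

\begin{remark}
Theorem \ref{THM:main} is consistent with the known computational barriers. For a signal of constant norm, the barrier of \citet{bb} concerns $n\ll\varepsilon^2s^2$. With a binary response, selection is possible only if $\varepsilon\lesssim t\le1/\sqrt s$, however large $\|\beta\|$ is, and then $\varepsilon^2s^2\lesssim s$. The linear model has no such constraint, because its coefficients can be made large relative to the noise.
\end{remark}

\section{Computational algorithm for the proposed selector}\label{sec5}

From now on, $c$ and $C$ denote positive constants that depend only on $L$, unless stated otherwise. They may change from line to line.

Put $\ip ab=a^T\Sigma b$. For $U\subset\{1,\dots,k\}$, let $\theta(U)$ be the projection of $\theta$, in this inner product, on the vectors supported on $U$. It is the population least squares coefficient of $Y$ on $X_U$, without intercept. Let $a_j(U)$ be $e_j$ minus its projection on the vectors supported on $U\setminus\{j\}$. Then
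\[
r_j(U)=\ip{a_j(U)}{\theta}
\]
is the partial covariance of $X_j$ and $Y$ given the other variables in $U$. Algorithm 1 is a stepwise regression driven by estimates of these quantities. It has three ingredients, each computed from a block of $m$ observations.

\medskip\noindent\emph{Robust least squares.}
To regress a variable $W$ on $X_U$, start from $\gamma=0$ and repeat $\lceil C\log(1/\delta)\rceil$ times the update
\begin{equation}\label{rgd}
\gamma\leftarrow\gamma+\frac1{2L}\Fil\big\{x_{iU}(W_i-x_{iU}^T\gamma):\ i\le m\big\}.
\end{equation}
Here $\Fil$ is the robust mean of Lemma \ref{LEM:filter}, with parameter $6\delta$. This is robust gradient descent \citep{prasad}. We pad the result with zeros. Taking $W=Y$ gives an estimate $\wt\theta(U)$, and regressing $X_j$ on $X_{U\setminus\{j\}}$ gives an estimate $\wt a_j(U)$.

\medskip\noindent\emph{A bounded score.}
Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Write $\psi_a(x)=\psi(a^Tx)$, and let $\mathbb P_m$ denote the average over a block. Define
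\begin{equation}\label{score}
Z(a,b)=\sqrt{\frac\pi2}\;\mathbb P_m[\psi_a\,y]-\frac{\sin\big(\frac\pi2\mathbb P_m[\psi_a\psi_b]\big)}{\big\{1-\sin\big(\frac\pi2\mathbb P_m[\psi_b^2]\big)\big\}^{1/2}} .
\end{equation}
In the situations below, it estimates a positive multiple of $\ip a{\theta-b}$. It involves only averages of bounded functions, so outliers move it by $O(\delta)$.

\medskip\noindent\emph{A stepwise search.}
Given a base set $V$ and scores $Z_j(U)$, start from $U=V$ and perform $\lceil C\log(1/\delta)\rceil$ rounds. In each round, first add every $j\notin U$ with $|Z_j(U)|>HK\delta$. Then recompute the scores and delete every $j\in U\setminus V$ with $|Z_j(U)|\le K\delta$. The constants $H$ and $K$ come from Lemma \ref{LEM:search}, and may differ between the two searches below. This is a batch version of forward--backward selection \citep{zhang}.

\medskip\noindent\textbf{Algorithm 1} [Selection at resolution $\delta$ outside a given set $V$]

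Split the $6m$ observations into six blocks.
\begin{enumerate}
\item Using block 1, set $V_0=V\cup\{j:|Z(e_j,0)|>\sqrt\delta\}$.
\item Search from the base set $V_0$, with $Z_j(U)=\wt\theta_j(U)$ for $j\in U$ and $Z_j(U)=Z(e_j,\wt\theta(U))$ for $j\notin U$. Use block 2 for $\wt\theta$ and block 3 for $Z$. Call the result $V_1$.
\item Using block 4, compute the estimate $b=\wt\theta(V_1)$.
\item Search from the base set $V_1$, with $Z_j(U)=Z(\wt a_j(U),b)$. Use block 5 for $\wt a_j$ and block 6 for $Z$. Call the result $V_2$.
\item For $j\in V_2\setminus V$, compute $Z(\wt a_j(V_2),\wt\theta(V_2\setminus\{j\}))$, using blocks 4, 5 and 6 for $\wt\theta$, $\wt a_j$ and $Z$. Report its sign if its absolute value exceeds $C\delta$. Report zero for every other $j\notin V$.
\end{enumerate}

Three facts explain why this works. First, contamination may move each fitted regression by $\sqrt\delta$, but in Steps 4 and 5 only the inner product of two such errors enters the score. This is the orthogonality principle of \citet{dml}. Second, the sampling errors of the regressions can be much larger than $\sqrt\delta$, but they are small in every fixed direction. Fitting the two regressions on separate blocks, as in \citet{nr}, makes these errors nearly orthogonal. Third, the searches reuse their data. We show that the cost of this reuse is proportional to the number of mistakes in the current model, so that the search still contracts.

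Algorithm 1 alone gives the threshold $\varepsilon+\sqrt{\log k/n}$. For strong signals we concentrate the sample near the decision boundary, following the localization of \citet{abl} in the rejection sampling form of \citet{dks18}. For a unit vector $w$ and $0<h\le1$, \emph{localizing at $(w,h)$} means the following. Keep each observation with probability $\exp\{-(w^Tx)^2/(2h^2)\}$, and replace the covariates of those kept by
\[
x'=x+(h^{-1}-1)(w^Tx)\,w .
\]
We apply this to $\lceil Cm/h\rceil$ observations and use the first $6m$ that are kept. The algorithm stops with failure if there are fewer.

\medskip\noindent\textbf{Algorithm 2} [Selection at signal level $t$]

For a large constant $\Gamma=\Gamma(L)$, put
\begin{equation}\label{tuning}
h=\min\Big\{1,\frac{nt^2}{\Gamma^3\log k}\Big\},\qquad\delta=\frac t{\Gamma h},\qquad\bar s=\Big\lfloor\frac{h^2}{t^2}\Big\rfloor .
\end{equation}
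Let $\mathcal T$ keep the $\bar s$ largest entries of a vector in absolute value and rescale the result to unit length. All calls to Algorithm 1 use this $\delta$, and $L+1$ in place of $L$.
\begin{enumerate}
\item Run Algorithm 1 with $V=\emptyset$. If $h=1$, return its signs and stop. Otherwise set $w=\mathcal T(b)$.
\item Let $l$ be the integer with $1/2<2^lh\le1$. For $h'=2^lh,\,2^{l-1}h,\dots,h/2$, localize fresh observations at $(w,h')$, run Algorithm 1 with $V=\emptyset$, and update
\[
w\leftarrow\mathcal T\Big(w+h'\,\frac{b-(w^Tb)w}{w^Tb}\Big).
\]
\item For each $j$ with $|w_j|>h/4$, report $\sign(w_j)$. For each other $j$, let $w^{(j)}$ be $w-w_je_j$ rescaled to unit length. Localize one last batch of fresh observations at $(w^{(j)},h)$, run Algorithm 1 with $V=\Supp(w^{(j)})$, and report its answer for $j$. The same batch serves for all $j$.
\end{enumerate}

\section{Concluding remarks}

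We have found the order of the smallest coefficient that permits exact variable selection in a contaminated high-dimensional logistic model, and a polynomial-time algorithm that attains it. Contamination adds a single term $\varepsilon$ to the threshold, with no factor depending on the dimension or the sparsity.

The results have several limitations. The constants are not optimized, and we make no claim about performance at small sample sizes. The covariates are centred and Gaussian, and the intercept is bounded. The contamination acts independently on the observations, and the proof does not cover an adversary who sees the whole sample before altering it. It remains open whether the same threshold can be attained against such an adversary, or for general sub-Gaussian designs.

\appendix

\section{Required lemmas}\label{appA}

In Lemmas \ref{LEM:score}--\ref{LEM:search}, $\delta$ and $m$ are as in Theorem \ref{THM:core}, with $\delta$ smaller than a suitable constant. By (A2), each observation can be coupled with a \emph{clean} observation from $P$, independently over $i$, so that the two differ with probability at most $\delta$. A block has more than $2\delta m$ altered observations with probability at most $e^{-\delta m/3}\le k^{-10}$. We exclude these six events once. Every failure probability below refers to failure outside them.

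The first lemma is the standard filtering guarantee; see \citet[Chapter 2]{dkbook}. We include the argument because we need a version with no known variance bound.

\begin{lemma}\label{LEM:filter}
Given $g_1,\dots,g_m\in\mathbb R^d$ and $\eta\le1/10$, one can compute in polynomial time a vector $\Fil\{g_i\}$ with the following property. If $|I|\ge(1-\eta)m$, and $(g_i)_{i\in I}$ has mean $\bar g$ and covariance of norm $\sigma^2$, then $\|\Fil\{g_i\}-\bar g\|\le C\sigma\sqrt\eta$.
\end{lemma}

\begin{proof}
Start with unit weights. Compute the weighted mean $\mu$ and the top eigenpair $(\lambda,v)$ of the weighted covariance. Unless $\lambda=0$, multiply weight $i$ by $1-\tau_i/\tau_{\max}$, where $\tau_i=(v^T(g_i-\mu))^2$ and the maximum is over positive weights. Repeat while some weight remains, which takes at most $m$ rounds. Among the rounds with total weight at least $(1-2\eta)m$, return $\mu$ from one with the smallest $\lambda$.

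Suppose that $I$ has so far lost no more weight than $I^c$. Then the total weight is at least $(1-2\eta)m$, and $I^c$ has a share of at most $1/8$. The weighted variance within $I$ is at most $2\sigma^2$, so $I$ contributes at most $2\sigma^2+\lambda/8$ to $\lambda$. If $\lambda>6\sigma^2$, this is less than $\lambda/2$, and the supposition persists. Hence some eligible round has $\lambda\le6\sigma^2$. The returned weights are within total variation $3\eta$ of the uniform distribution on $I$, and both covariances are at most $6\sigma^2$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

Let $\bar Z(a,b)$ denote (\ref{score}) with expectations under $P$ in place of averages.

\begin{lemma}\label{LEM:score}
Fix $C_1$, let the constants also depend on $C_1$, and suppose that $\|b\|\le C_1$.
\begin{enumerate}
\item[(i)] If $\|a\|\le C_1$ and $\min\{|\ip a\theta|,|\ip ab|\}\le C_1\sqrt\delta$, then
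\[
\bar Z(a,b)=\kappa\ip a{\theta-b}+O(\delta)\quad\text{for some }\kappa\in[c,C].
\]
\item[(ii)] Let $b$ and the matrix $(a_j)_{j\in J}$ be fixed, the latter with norm at most $C_1$. If $1\le|J|\le z\le cm$, then, with failure probability at most $Ce^{-z}$,
\[
\sum_{j\in J}\{Z(a_j,b)-\bar Z(a_j,b)\}^2\le C(\delta^2|J|+z/m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $N_a=(1+\ip aa)^{1/2}$. For a standard normal $g$ we have $\psi(x)=E\sign(x+g)$. Sheppard's formula therefore gives $E[\psi_a\psi_b]=\frac2\pi\arcsin\{\ip ab/(N_aN_b)\}$. So the second term of $\bar Z$ equals $\ip ab/N_a$. For the first term, we claim that
\begin{equation}\label{chi}
\sqrt{\pi/2}\;E[\psi_aY]=\chi\,\frac{\ip a\theta}{N_a},\qquad c\le\chi\le C,\qquad|\chi-1|\le C|\ip a\theta| .
\end{equation}

Suppose first that $\ip\beta\beta\le1$. Let $\varphi(x)=E[\psi(g_1)p(\beta_0+g_2)]$, where $(g_1,g_2)$ is centred Gaussian with variances $\ip aa$ and $\ip\beta\beta$ and covariance $x$. Then $\varphi(0)=0$. Gaussian integration by parts gives $\varphi'=E[\psi'p']\in[c,C]$ and $|\varphi''|=|E[\psi''p'']|\le C$. Also $\varphi'(0)=\sqrt{2/\pi}\,N_a^{-1}E[p']$. Evaluating at $x=\ip a\beta$ and using (\ref{theta}) gives (\ref{chi}).

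Suppose next that $\ip\beta\beta>1$, so that $\vartheta:=\ip\theta\theta^{1/2}\ge c$. Let $g=X^T\theta/\vartheta$, and let $f$ be the odd part of $x\mapsto E[Y\mid g=x]$. Then $gf(g)\ge0$ and $E[gf(g)]=\vartheta$. Thus $\nu(dx)=\vartheta^{-1}xf(x)\,d\Phi(x)$ is a probability measure with second moment at most $C$. Put $r=\ip a\theta/\vartheta$ and $\lambda=r/(N_a^2-r^2)^{1/2}$, so that $|\lambda|\le|r|\le C$. Since $E[\psi_a\mid g]=\psi(\lambda g)$,
\[
\chi=\sqrt{\frac\pi2}\,\frac{N_a}{(N_a^2-r^2)^{1/2}}\int\frac{\psi(\lambda x)}{\lambda x}\,\nu(dx).
\]
The function $\psi(x)/x$ is positive, decreases in $|x|$, and equals $\sqrt{2/\pi}+O(x^2)$. Hence $\chi\in[c,C]$ and $|\chi-1|\le Cr^2$, which proves (\ref{chi}).

We now have
\[
N_a\bar Z(a,b)=\ip a{\theta-b}+(\chi-1)\ip a\theta=\chi\ip a{\theta-b}+(\chi-1)\ip ab .
\]
If $|\ip a\theta|\le C_1\sqrt\delta$, use the first expression. If $|\ip ab|\le C_1\sqrt\delta$, use the second. Its last term is at most $C\sqrt\delta\,|\ip a{\theta-b}|+C\delta$ in absolute value, and the first part of this bound is absorbed into $\kappa$.

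(ii) For a unit vector $v$, the function $\sum_jv_j\psi_{a_j}(x)$ is odd and $C$-Lipschitz. By Gaussian concentration it is sub-Gaussian under $P$, and it remains so after multiplication by $y$ or $\psi_b$. A union bound over a $1/2$-net of size $5^{|J|}$ shows that the clean averages of $(\psi_{a_j}y)_j$ and $(\psi_{a_j}\psi_b)_j$ are within $C\sqrt{z/m}$ of their means in Euclidean norm. The same holds for $\psi_b^2$. Contamination changes each coordinate by at most $4\delta$. The population denominator in (\ref{score}) is $1/N_b\ge c$, and the vector of population numerators has norm at most $C$. The claim follows because $\sin$ is Lipschitz and $\delta+\sqrt{z/m}$ is small.
\end{proof}

The next lemma compares (\ref{rgd}) with least squares on the \emph{clean block}. It is essential that the second bound in part (ii) has no term of order $\sqrt{d/m}$.

\begin{lemma}\label{LEM:ls}
There is $c_0>0$ with the following property. Fix $U$ with $d=|U|\le c_0/\delta^2$, and let $W$ be $Y$ or some $X_j$ with $j\notin U$. For the regression of $W$ on $X_U$, let $\gamma$ be the population coefficient, $\wh\gamma$ the least squares estimate on the clean block, and $\wt\gamma$ the output of (\ref{rgd}). For $1\le z\le c_0m$, each of the following has failure probability at most $Ce^{-z}$.
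\begin{enumerate}
\item[(i)] $\|A^T(\wh\gamma-\gamma)\|\le C\|A\|\sqrt{z/m}$, for a fixed matrix $A$ with at most $z$ columns.
\item[(ii)] $\|\wh\gamma-\gamma\|\le C\sqrt{(d+z)/m}$ and $\|\wt\gamma-\wh\gamma\|\le C\sqrt{\delta+z/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $d\le c_0m/\log m$. Every event used below has failure probability $O(e^{-z})$. We use standard bounds for Gaussian matrices and sub-Gaussian sums \citep{vershynin}. In particular, the clean sample second moment matrix $\wh\Sigma$ of $X_U$ has its eigenvalues in $[1/(2L),2L]$.

\emph{Step 1: the clean error.} Whiten $X_U$, which changes norms by constant factors. Rotate so that the first coordinate is proportional to the regression on $X_U$ of $X^T\beta$, if $W=Y$, or of $X_j$, if $W=X_j$. Write the clean design as $\mathbb X=[g,\mathbb X_2]$, and let $\xi$ be the vector of population residuals. Then $\mathbb X_2$ is a standard Gaussian matrix independent of $(g,\xi)$. The pairs $(g_i,\xi_i)$ are independent and sub-Gaussian, with $E[g_i\xi_i]=0$.

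Let $\Pi$ project on the orthogonal complement of the columns of $\mathbb X_2$. It is a uniformly distributed projection of rank $m-d+1\ge m/2$. The error $\wh\gamma-\gamma$ has the components
\[
\Delta_1=\frac{g^T\Pi\xi}{g^T\Pi g},\qquad\Delta_2=(\mathbb X_2^T\mathbb X_2)^{-1}\mathbb X_2^T(\xi-\Delta_1g).
\]
We have $\|g\|^2\in[m/2,2m]$, $\|\xi\|^2\le Cm$ and $|g^T\xi|\le C\sqrt{mz}$. For a fixed unit vector $v$, concentration on the sphere puts $v^T\Pi v$ within $C\sqrt{z/m}$ of $(m-d+1)/m$. By polarization, $|\Delta_1|\le C\sqrt{z/m}$. Conditioning on $(g,\xi)$ gives $\|\mathbb X_2^T\xi\|+\|\mathbb X_2^Tg\|\le C\sqrt{m(d+z)}$. Hence $\|\Delta_2\|\le C\sqrt{(d+z)/m}$, which proves the first bound in (ii).

The law of $\Delta_2$ is rotation invariant. So its component along a fixed unit vector is at most $C\|\Delta_2\|\min\{1,\sqrt{z/d}\}\le C\sqrt{z/m}$. This proves (i) for one column. For the general case, apply this with $3z$ in place of $z$ on a $1/2$-net of size at most $5^z$.

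\emph{Step 2: the clean residuals.} Call $v\in\mathbb R^m$ \emph{$z$-regular} if
\[
\sum_{i\in I}v_i^2\le C\{|I|\log(em/|I|)+z\}\quad\text{for every }I .
\]
By Chernoff's inequality and a union bound over $I$, a vector with independent sub-Gaussian entries is $z$-regular. Adding a net, the vectors $\mathbb Xv$ are $(d+z)$-regular simultaneously for all unit $v$. Bounded linear combinations preserve regularity, with a larger constant.

The clean least squares residual is $\wh\xi=\Pi\xi-\Delta_1\Pi g$. Given $(g,\xi)$, the component of $\Pi\xi$ orthogonal to $\xi$ has norm at most $\|\xi\|$ and a uniformly distributed direction. We may represent this direction as the normalized projection, on the complement of $\xi$, of a standard Gaussian vector $g'$. That projection has norm at least $\sqrt m/2$, and $|g'^T\xi|\le\sqrt m\,\|\xi\|$. It follows that $\Pi\xi$ is a bounded linear combination of $\xi$ and $g'$. The same argument applies to $\Pi g$. Therefore $\wh\xi$ is $z$-regular.

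Every $z$-regular vector with $z\le m$ can be written as $v'+v''$, where
\begin{equation}\label{split}
\|v''\|^2\le Cz,\qquad\sum_iv_i'^4\le Cm,\qquad\max_iv_i'^2\le C\log(em/z).
\end{equation}
Indeed, put the $l$-th largest entry, in absolute value, in $v''$ if $l\log(em/l)\le z$, and in $v'$ otherwise. In the second case its square is at most $C\log(em/l)$, and $z/m\le2\sqrt{l/m}$. These facts give (\ref{split}).

Write $\wh\xi=\xi'+\xi''$ in this way, and split $\mathbb Xv$ likewise with $d+z$ in place of $z$. For all unit $v$, with $x_i$ now denoting the clean rows restricted to $U$,
\begin{equation}\label{wcov}
\sum_i\xi_i'^2(v^Tx_i)^2\le Cm+C(d+z)\log(em/z)\le Cm .
\end{equation}

\emph{Step 3: the iteration.} Return to the original coordinates. Put $\nu=\delta\log(1/\delta)+(d+z)/m$, which is as small as we wish if $\delta$ and $c_0$ are small. By regularity, $\sum_{i\in I}(v^Tx_i)^2\le C\nu m$ for every unit $v$ and every $I$ with $|I|\le6\delta m$.

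Let $\wh\gamma+\Delta$ be any iterate. Discard the altered observations, the $\lceil\delta m\rceil$ observations with the largest $|\xi_i''|$, and the $\lceil\delta m\rceil$ with the largest $|x_i^T\Delta|$. At most $6\delta m$ are discarded. On the remaining set $I$,
\[
\xi_i''^2\le\frac{Cz}{\delta m},\qquad(x_i^T\Delta)^2\le\frac{C\nu\|\Delta\|^2}\delta .
\]
By (\ref{wcov}), the vectors $g_i=x_i(\xi_i'+\xi_i''-x_i^T\Delta)$, $i\in I$, have covariance of norm at most $C\{1+z/(\delta m)+\nu\|\Delta\|^2/\delta\}$. The mean of $g_i$ over the whole clean block is $-\wh\Sigma\Delta$. By the Cauchy--Schwarz inequality, (\ref{split}) and (\ref{wcov}), the mean over $I$ differs from it by at most $C(\sqrt\delta+\sqrt{z/m}+\nu\|\Delta\|)$. Lemma \ref{LEM:filter} now shows that the next error $\Delta^+$ satisfies
\[
\|\Delta^+\|\le\Big(1-\frac1{4L^2}+C\sqrt\nu\Big)\|\Delta\|+C\sqrt{\delta+z/m}.
\]
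For small $\nu$ this is a contraction. Since $\|\wh\gamma\|\le C$, the second bound in (ii) follows.
\end{proof}

The next lemma is deterministic. For a base set $V$ and $U\supset V$, put
\[
R(U)=\ip{\theta-\theta(U)}{\theta-\theta(U)},\qquad D(U)=|U\,\triangle\,(S\cup V)| .
\]

\begin{lemma}\label{LEM:search}
For every $M\ge1$ there are constants $H,K,C_2$, depending only on $L$ and $M$, with the following property. Let $q\ge1$ be an integer, and let $\eta\ge0$ satisfy $R(V)+\eta\le M\delta^2q$. Suppose that for each $U\supset V$ with $D(U)\le q$ there are $\kappa_j(U)\in[1/M,M]$ such that
\begin{equation}\label{acc}
\sum_{j\in J}\{Z_j(U)-\kappa_j(U)r_j(U)\}^2\le M\{\delta^2(|J|+D(U))+\eta\}
\end{equation}
for all $J\subset V^c$ with $|J|\le q$. Suppose also that either $|\theta_j|\ge K^2\delta$ for all $j\in S\setminus V$, or $K^2\delta^2s\le\eta$. Then the set $U$ reached after $l$ rounds of the search satisfies
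\[
R(U)+\delta^2D(U)\le C_2\{(1-1/C_2)^lR(V)+\eta\}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $M$, but not on $K$, which is chosen last. Write $r_J$ for $(r_j(U))_{j\in J}$.

\emph{Geometry.} For $j\notin U$ we have $r_j=\ip{e_j}{\theta-\theta(U)}$. For $j\in U$ we have $r_j=\theta_j(U)\ip{a_j}{a_j}$, and $\ip{a_j}{a_j}\in[1/L,L]$. Also $\|\theta_{S\setminus U}\|^2+\|\theta(U)_{U\setminus S}\|^2\le LR(U)$. These facts give
\begin{align}
\|r_{S\setminus U}\|^2&\ge R(U)/L,&\|r_{U\setminus S}\|^2&\le L^3R(U),\label{g1}\\
R(U\cup J)&\le R(U)-\|r_J\|^2/L\ \ (J\subset U^c),&R(U\setminus J)&\le R(U)+L^3\|r_J\|^2\ \ (J\subset U).\label{g2}
\end{align}
For the first inequality, use $R(U)=\sum_{j\in S\setminus U}\theta_jr_j$. For (\ref{g2}), compare $\theta$ with $\theta(U)+r_J/L$ and with $\theta(U)-\theta(U)_J$, respectively.

\emph{A potential.} Put $\tau=K\delta$, $M_1=8L^3M^2$ and $H^2=8LM^2M_1$. Define
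\[
f(U)=|U\setminus(S\cup V)|,\qquad F(U)=R(U)+M_1\tau^2f(U),\qquad\Omega(U)=F(U)/K^2+\eta .
\]
Under either hypothesis on $\theta$,
\begin{equation}\label{miss}
\tau^2|S\setminus U|\le LR(U)/K^2+\eta .
\end{equation}
Hence $\delta^2D(U)\le C\Omega(U)$ and $\tau^2D(U)\le C(F(U)+\eta)$.

We show by induction that $F(U)\le R(V)+C\eta$ at the start of every round. In that case $F(U)+\eta\le C\delta^2q$. For large $K$, any set $J$ with $\tau^2|J|\le C(F(U)+\eta)$ then has fewer than $q$ elements. In particular $D(U)<q$. Let $\tau'\ge\tau$, $J\subset V^c$, $|J|\le q$ and $K^2\ge4M$. Then (\ref{acc}) gives
\begin{align}
\tau'^2|J|&\le4M^2\|r_J\|^2+C\Omega(U)&&\text{if }|Z_j(U)|>\tau'\text{ on }J,\label{big}\\
\|r_J\|^2&\le4M^2\tau'^2|J|+C\Omega(U)&&\text{if }|Z_j(U)|\le\tau'\text{ on }J.\label{small}
\end{align}

\emph{Forward step.} Let $A_+$ be the set added, $U'=U\cup A_+$, $\Omega=\Omega(U)$ and $\Delta=R(U)-R(U')$. By (\ref{big}) and (\ref{g2}), every $J\subset A_+$ with $|J|\le q$ has $\tau^2|J|\le C(F(U)+\eta)$, and so $|J|<q$. Therefore $|A_+|<q$. We may thus take $J=A_+$, and the choice of $H$ gives $M_1\tau^2|A_+|\le\Delta/2+C\Omega$. By (\ref{small}) and (\ref{miss}), $\|r_{S\setminus U'}\|^2\le C\Omega$. Then (\ref{g1}) and (\ref{g2}) give $R(U)/L\le L\Delta+C\Omega$. Consequently
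\begin{equation}\label{fwd}
F(U')\le F(U)-\frac{R(U)}{2L^2}+C\Omega .
\end{equation}
In particular $\Omega(U')\le C\Omega$ and $D(U')<q$, so (\ref{big}) and (\ref{small}) also apply at $U'$.

\emph{Backward step.} Let $A_-$ be the set deleted and $U''=U'\setminus A_-$. For $J\subset A_-$ with $|J|\le q$, (\ref{g2}) and (\ref{small}) give
\[
R(U'\setminus J)\le R(U')+\tfrac12M_1\tau^2|J|+C\Omega .
\]
Apply (\ref{miss}) to $U'\setminus J$, and use $|J|\le|J\cap S|+f(U')$. For large $K$ this yields $\tau^2|J\cap S|\le C\Omega$. As before, we conclude that $|A_-|<q$, and we may take $J=A_-$. Therefore
\begin{equation}\label{bwd}
F(U'')\le F(U')-\tfrac12M_1\tau^2|A_-\setminus S|+C\Omega .
\end{equation}
The irrelevant variables that survive satisfy $\tau^2f(U'')\le\frac12M_1R(U')+C\Omega$, by (\ref{big}) and (\ref{g1}). Since $f(U')\ge f(U)$ and $R(U')\le R(U)$,
\[
\tau^2|A_-\setminus S|\ge\tau^2f(U)-\tfrac12M_1R(U)-C\Omega .
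\]
The left side is non-negative, so the inequality remains true if the right side is multiplied by $1/(L^2M_1^2)$. Inserting this in (\ref{bwd}) and using (\ref{fwd}), we obtain
\[
F(U'')\le F(U)-\frac{R(U)}{4L^2}-\frac{\tau^2f(U)}{2L^2M_1}+C\Omega\le(1-c)F(U)+C\eta
\]
for large $K$. The constants in this recursion do not depend on the constant in the induction hypothesis. As $F(V)=R(V)$, the recursion closes the induction and proves the lemma.
\end{proof}

\begin{lemma}\label{LEM:loc}
Let $\|\beta\|=B$ and $u=\beta/B$. Let $w$ be a unit vector with $\|w-u\|\le h\le1$, and suppose that $\varepsilon\le ch$. Localizing at $(w,h)$ keeps each observation with probability at least $ch$. The observations kept satisfy (A1)--(A2) with $L+1$ in place of $L$, $C\varepsilon/h$ in place of $\varepsilon$, and the coefficient vector
\[
\beta'=\beta-(1-h)(w^T\beta)w .
\]
Moreover $Bh/2\le\|\beta'\|\le2Bh$ and $w^T\beta'\ge\|\beta'\|/3$.
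\end{lemma}

\begin{proof}
Under $P$, the acceptance probability is $h/(h^2+\ip ww)^{1/2}\ge ch$. An accepted $X$ is centred Gaussian with precision matrix $\Sigma^{-1}+ww^T/h^2$, and the conditional law of $Y$ is unchanged. We have $x=Ax'$ with $A=I-(1-h)ww^T$. So $x^T\beta=x'^T\beta'$, and $X'$ has precision matrix $A\Sigma^{-1}A+ww^T$. Its eigenvalues lie in $[1/L,L+1]$.

The probability of being accepted and lying in a given set differs by at most $\varepsilon$ between $G$ and $P$. This gives the claims on acceptance and total variation. Finally, $\beta'=B\{u^\perp+h(w^Tu)w\}$, where $u^\perp=u-(w^Tu)w$ has norm at most $h$, and $1/2\le w^Tu\le1$.
\end{proof}

\section{Proofs of the main theorems}\label{appB}

\subsection*{Proof of Theorem \ref{THM:dpd}}

Constants here depend only on $\alpha$. The function $\rho_\alpha$ is bounded, decreases strictly to zero, and has two bounded derivatives. If the success probability is $p_0$, the expected loss at $u$ has the derivative
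\[
(1+\alpha)\{p^\alpha(1-p)+p(1-p)^\alpha\}(p-p_0),\qquad p=p(u).
\]
Thus the true parameter minimizes the risk under $P$. Call the minimum $\mathcal R_0$.

For $b=b_1e_1$, the losses form a bounded VC-subgraph class indexed by $(b_0,b_1)$. Fix a small $c'>0$. With the stated probability, all their sample means are within $c'\varepsilon$ of their means under $G$, and $\sum|x_{i1}|\le2n$ over the clean observations.

Suppose that a global minimizer has $b=b_1e_1$ with $b_1>0$. The partial derivative of (\ref{dpd}) in $b_1$ vanishes there. The outliers contribute a non-negative amount to it, so $\lambda_1\le C$. If $b_0\le1$, each outlier has loss at least $\rho_\alpha(1)$. If $b_0>1$, the event $\{0\le X_1\le1/2\}$ shows that the risk under $P$ exceeds $\mathcal R_0+c$. In both cases the risk under $G$ is at least $(1-\varepsilon)\mathcal R_0+c_1\varepsilon$, for a constant $c_1>0$.

Choose $a>0$ with $\rho_\alpha(a)\le c_1/4$, and consider the competitor $b_0=0$, $b=-(a/\omega)e_1$. Its risk under $G$ plus its penalty is at most
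\[
(1-\varepsilon)\mathcal R_0+Ct^2+Ca/\omega+c_1\varepsilon/4\le(1-\varepsilon)\mathcal R_0+c_1\varepsilon/2 .
\]
For $c'<c_1/4$ this contradicts minimality.\qed

\subsection*{Proof of Theorem \ref{THM:lower}}

Put $r=t\sqrt{s-1}\le1/2$. For $A\subset\{2,\dots,k\}$ with $|A|=s-1$, let
\[
u_A=\sqrt{1-r^2}\,e_1+t\sum_{j\in A}e_j ,
\]
and let $P_A$ be the model with $\beta=Bu_A$. These vectors satisfy the constraints of the theorem. One of the three terms of $t_n$ is at least $t/(3c)$, and we treat each in turn. Below, $g$ is standard normal.

\emph{First term.} Let $A$ and $A'$ differ by exchanging one element. The great circle arc from $u_A$ to $u_{A'}$ has length at most $\pi t$. Along this arc, the derivative of $p(Bu^TX)$ has mean absolute value $E[Bp'(Bg)]\,E|g|\le1/\pi$. So $P_A$ and $P_{A'}$ are at total variation distance at most $t\le\varepsilon$. The measure $(1-\varepsilon)\max\{P_A,P_{A'}\}$ then has mass at most one. Any probability measure that dominates it is a Huber contamination of both $P_A$ and $P_{A'}$, and under it $\wh S$ misses one of the two supports with probability at least $1/2$. This is the two-point argument of \citet{cgr}.

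\emph{Second term.} Take $Q=P_A$. Fix $s-2$ elements of $A$ and vary the last, which gives at least $k/2$ hypotheses. The expected log-partition terms are equal under any two of them, so their Kullback--Leibler divergence is
\[
B(1-u_A^Tu_{A'})\,E[g\,p(Bg)]\le Bt^2 .
\]
Since $nBt^2\le9c^2\log k$, Fano's inequality gives the claim.

\emph{Third term.} Take $Q=P_A$, with $A$ uniform. The logarithm of the number of hypotheses is at least $(s/4)\log k$. Write $Y=I(u_A^TX+\zeta/B>0)$, with an independent logistic variable $\zeta$. As $A$ is independent of all the $(X_i,\zeta_i)$, its mutual information with the data is at most $n$ times the conditional entropy of $Y$ given $(X_1,\zeta)$. Given $(X_1,\zeta)$, the response is Bernoulli with parameter $\Phi(W/r)$, where $W=\sqrt{1-r^2}\,X_1+\zeta/B$ has density at most one. With $\mathcal H$ the binary entropy, the information is therefore at most
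\[
nr\int\mathcal H(\Phi(x))\,dx\le Cnt\sqrt s\le3Cc\,s\log k .
\]
For small $c$, Fano's inequality again gives the claim.\qed

\subsection*{Proof of Theorem \ref{THM:core}}

We follow the steps of Algorithm 1. The constant $C_*$ is chosen after all the others. In both parts of the theorem, $\delta$ and $\delta^2|S\cup V|$ are as small as we wish when $C_*$ is large. In part (a) this uses $\|\theta\|\le C$. Recall that $(\log k)/m\le\delta^2$.

For a fixed base set, there are at most $k^{D+l}$ pairs $(U,J)$ with $D(U)=D$ and $|J|=l$. We apply the lemmas to such a pair with
\begin{equation}\label{zUJ}
z(U,J)=10\,(1+D(U)+|J|)\log k .
\end{equation}
The failure probabilities then sum to $O(k^{-10})$. For non-empty $J$ we also have $z(U,J)/m\le20\delta^2(D(U)+|J|)$.

\medskip\noindent\emph{Step 1.}
By Lemma \ref{LEM:score}, $Z(e_j,0)=\kappa_j\ip{e_j}\theta+O(\delta)$ for all $j$, with $\kappa_j\in[c,C]$. Since $\sum_j\ip{e_j}\theta^2\le C$,
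\begin{equation}\label{screen}
|V_0|\le|V|+C/\delta,\qquad|\ip{e_j}\theta|\le C\sqrt\delta\quad\text{for }j\notin V_0 .
\end{equation}

\medskip\noindent\emph{Step 2.}
Condition on $V_0$. Take $q=\lfloor c/\delta^2\rfloor$, with $c$ so small that Lemmas \ref{LEM:score} and \ref{LEM:ls} apply with (\ref{zUJ}) whenever $D(U)\le q$ and $|J|\le q$. Write $d(U)=\wt\theta(U)-\theta(U)$. Splitting it at the clean least squares estimate, Lemma \ref{LEM:ls} gives $\|\wt\theta(U)\|\le C$ and
\begin{equation}\label{ph1}
\|d(U)_J\|^2+\|(\Sigma d(U))_J\|^2\le C\{\delta+z(U,J)/m\}
\end{equation}
for all these pairs. For $j\in U$,
\[
Z_j(U)=r_j(U)/\ip{a_j(U)}{a_j(U)}+d_j(U).
\]
For $j\notin U$, (\ref{screen}) and Lemma \ref{LEM:score}(i) give
\[
\bar Z(e_j,\wt\theta(U))=\kappa_j\{r_j(U)-(\Sigma d(U))_j\}+O(\delta).
\]
Conditionally on block 2, Lemma \ref{LEM:score}(ii) controls $Z-\bar Z$ on block 3. Together with (\ref{ph1}), this proves (\ref{acc}) for every $\eta\ge\delta$, with $M$ depending only on $L$.

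Take $\eta=\delta$ in part (a), and $\eta=\delta+K^2s\delta^2$ in part (b). Then $\eta\le1$ for large $C_*$. After enlarging $M$ we have $R(V_0)+1\le M\delta^2q$. Lemma \ref{LEM:search} yields
\begin{equation}\label{V1}
R(V_1)\le C\eta,\qquad|V_1|\le|S\cup V|+C\eta/\delta^2 .
\end{equation}

\medskip\noindent\emph{Step 3.}
From now on, condition on the first three blocks, so that $V_1$ is fixed. In part (b), (\ref{V1}) gives $|V_1|/m\le C\eta$. Lemma \ref{LEM:ls}(ii) with $z=10\log k$ then gives $\|b-\theta\|\le C\sqrt\eta$, which proves (b).

For part (a), let $\wh\theta$ be the clean least squares estimate on $V_1$ from block 4, and put $\Delta=\wh\theta-\theta(V_1)$. The same lemma and (\ref{V1}) give $\|b\|\le C$ and
\begin{equation}\label{decomp}
\theta-b=v-\Delta,\qquad v=\{\theta-\theta(V_1)\}+(\wh\theta-b),\qquad\|v\|\le C\sqrt\delta .
\end{equation}
The vectors $b$, $v$ and $\Delta$ depend only on block 4 and its clean version.

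\medskip\noindent\emph{Step 4.}
Now the base set is $V_1$, and we take $q=\lfloor1/\delta\rfloor$. Consider $U\supset V_1$ with $D(U)\le q$, and $j\notin V_1$. There are at most $k^{3q}$ such pairs $(U,j)$. Let $\wh a_j$ be the clean least squares version of $a_j=a_j(U)$ on block 5, and put $d_j=\wt a_j-a_j$.

Condition on block 4 and apply Lemma \ref{LEM:ls} with $z=20q\log k\le20\delta m$. For all these pairs,
\begin{equation}\label{ph2}
\|\wt a_j-\wh a_j\|\le C\sqrt\delta,\qquad|\ip{d_j}b|\le C\sqrt\delta,\qquad|\ip{d_j}v|\le C\delta .
\end{equation}

We also need a bound on the matrices $(\wt a_j)_{j\in J}$ and $(d_j)_{j\in J}$ for $|J|\le q$. Let $\wh\Sigma$ be the clean second moment matrix of block 5. For small $c_0$, a union bound shows that all its principal submatrices of order at most $c_0/\delta^2$ have eigenvalues in $[1/(2L),2L]$, except with probability $2e^{-cm}$. This applies to $U\cup J$. With vectors padded by zeros,
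\[
\wh a_j=\frac{\wh\Sigma_{UU}^{-1}e_j}{(\wh\Sigma_{UU}^{-1})_{jj}}\quad(j\in U),\qquad
\wh a_j=e_j-\wh\Sigma_{UU}^{-1}\wh\Sigma_{Uj}\quad(j\notin U).
\]
Hence $\|(\wh a_j)_{j\in J}\|\le C$. The same formulas with $\Sigma$ give $\|(a_j)_{j\in J}\|\le C$. By (\ref{ph2}), the matrix $(\wt a_j-\wh a_j)_{j\in J}$ has Frobenius norm at most $C\sqrt{\delta q}\le C$. Therefore
\begin{equation}\label{op}
\|(\wt a_j)_{j\in J}\|+\|(d_j)_{j\in J}\|\le C .
\end{equation}

The vector $b$ is supported on $V_1\subset U\setminus\{j\}$, so $\ip{a_j}b=0$. Thus $|\ip{\wt a_j}b|\le C\sqrt\delta$, and Lemma \ref{LEM:score}(i) applies. With (\ref{decomp}) and (\ref{ph2}), it gives
\begin{equation}\label{orth}
\bar Z(\wt a_j,b)=\kappa_j\{r_j(U)+\ip{d_j}{\theta-b}\}+O(\delta)=\kappa_j\{r_j(U)-\ip{d_j}\Delta\}+O(\delta).
\end{equation}
Next condition on block 5 instead, and apply Lemma \ref{LEM:ls}(i) to $\Delta$. By (\ref{op}), for all $(U,J)$,
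\[
\sum_{j\in J}\ip{d_j}\Delta^2\le C\,z(U,J)/m .
\]
Finally, condition on blocks 4 and 5, and apply Lemma \ref{LEM:score}(ii) to block 6, again using (\ref{op}). This proves (\ref{acc}) with $\eta=0$ and a new constant $M$. After enlarging $M$, (\ref{V1}) gives $R(V_1)\le M\delta^2q$. Lemma \ref{LEM:search} then gives $D(V_2)<1$, that is, $V_2=V_1\cup S$.

\medskip\noindent\emph{Step 5.}
The set $V_1\cup S$ does not depend on blocks 4--6, so we may analyse this step with $V_2$ replaced by that fixed set. Let $j\in V_2\setminus V$ and $U=V_2\setminus\{j\}$. Put $b_j=\wt\theta(U)$ and $d_j=\wt a_j(V_2)-a_j(V_2)$. Both vectors are supported on $U$, so
\[
\ip{\wt a_j(V_2)}{\theta-b_j}=r_j(V_2)+\ip{d_j}{\theta(U)-b_j}.
\]
Write $\theta(U)-b_j=v_j-\Delta_j$, where $\Delta_j$ is the clean least squares error on block 4. Apply Lemma \ref{LEM:ls} with $z=10\log k$, conditioning in turn on blocks 4 and 5. We obtain $\|v_j\|\le C\sqrt\delta$, $\|d_j\|\le C$ and
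\[
|\ip{d_j}{b_j}|\le C\sqrt\delta,\qquad|\ip{d_j}{v_j}|+|\ip{d_j}{\Delta_j}|\le C\delta .
\]
As $S\subset V_2$, we have $r_j(V_2)=\theta_j\ip{a_j(V_2)}{a_j(V_2)}$. By Lemma \ref{LEM:score}, the statistic of Step 5 equals $\kappa_j\theta_j+O(\delta)$, with $\kappa_j\in[c,C]$. For large $C_*$, thresholding it gives $\sign(\theta_j)$.

The total failure probability is $O(k^{-9})$. This is at most $k^{-4}$, because $k\ge m\ge C_*^2\log k$.\qed

\subsection*{Proof of Theorem \ref{THM:main}}

Take $\Gamma$ large, and let the constant in (\ref{maincond}) be $\Gamma^3$. From (\ref{maincond}), (\ref{tuning}) and $st^2\le1$, we obtain $h\ge1/B$ and $h\ge\sqrt s\,t$. If $h<1$, then $B>1$ and so $s\ge1$. Hence $h\ge t$ in all cases. It follows that
\begin{equation}\label{param}
\delta\le\frac1\Gamma,\qquad s\le\bar s,\qquad\bar s\delta^2\le\frac1{\Gamma^2},\qquad\frac\varepsilon h\le\frac\delta{\Gamma^2},\qquad m\le\frac{2nh}\Gamma\le k .
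\end{equation}
The batch sizes in Algorithm 2 form a geometric series. So it uses at most $Cm/h\le n$ observations. By Lemma \ref{LEM:loc} and Chernoff's inequality, each localization below keeps at least $6m$ observations, except with probability $e^{-m}$.

Suppose that $h=1$. Then (\ref{theta}) gives $|\theta_j|\ge ct=c\Gamma\delta$ for $j\in S$, and Theorem \ref{THM:core}(a) with $V=\emptyset$ proves the claim.

Now suppose that $h<1$, and put $u=\beta/B$, a unit vector. For $\lambda>0$ and any $x$,
\begin{equation}\label{thr}
\|\mathcal T(x)-u\|\le4\|x-\lambda u\|/\lambda .
\end{equation}
Indeed, keeping the $\bar s\ge s$ largest entries at most doubles the distance to $\lambda u$, and rescaling contributes a further factor of at most $2/\lambda$. Since $\|\theta\|\ge c$, Theorem \ref{THM:core}(b), (\ref{param}) and (\ref{thr}) show that Step 1 gives $\|w-u\|\le C/\sqrt\Gamma\le1/2$.

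Consider a pass of Step 2 that starts with $\|w-u\|\le h'$, where $h/2\le h'\le1$. Condition on $w$. By Lemma \ref{LEM:loc} and (\ref{param}), the localized sample has contamination at most $\delta$. Its coefficient vector $\beta'$ has at most $2\bar s$ non-zero entries, and $\|\beta'\|\ge Bh/4\ge1/4$. The corresponding vector $\theta'$ in (\ref{theta}) therefore satisfies $w^T\theta'\ge c$ and $\|\theta'\|\le C$. Theorem \ref{THM:core}(b) gives $\|b-\theta'\|\le C/\sqrt\Gamma$. Since $\theta'$ is a positive multiple of $\beta'$,
\[
w+h'\,\frac{\theta'-(w^T\theta')w}{w^T\theta'}=\frac u{w^Tu}.
\]
By (\ref{thr}), the updated $w$ satisfies $\|w-u\|\le Ch'/\sqrt\Gamma\le h'/2$. By induction, Step 2 ends with $\|w-u\|\le h/4$.

In Step 3, if $|w_j|>h/4$, then $\sign(w_j)=\sign(\beta_j)$. Otherwise $\|w^{(j)}-u\|\le h$, and Lemma \ref{LEM:loc} applies at $(w^{(j)},h)$. The set $V=\Supp(w^{(j)})$ has at most $\bar s$ elements and does not contain $j$. Outside $V$, the vectors $\beta'$ and $\beta$ agree. Since $\max\{1,\|\beta'\|\}\le2Bh$, every $i\in S\setminus V$ satisfies
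\[
|\theta_i'|\ge\frac{c\,tB}{2Bh}=\frac{c\,\Gamma\delta}2\ge C_*\delta .
\]
Theorem \ref{THM:core}(a) shows that the sign of $\beta_j$ is reported correctly.

Since $1/h\le n$ by (\ref{param}), there are at most $3k$ calls to Algorithm 1. Each fails with probability at most $k^{-4}+e^{-m}$, so the total failure probability is at most $k^{-2}$. Each call performs $O(k\log n)$ robust regressions, and each regression uses $O(\log n)$ runs of the filter. The running time is therefore polynomial.\qed

\end{document}
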